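# The number of auxiliary criteria needed for monotone perturbation of ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kozeratska, Forbes, Goebel and Kresta proved that their basic perturbations enlarge the ordering cone of a linear multi-criteria problem monotonically, and showed that general perturbations need not. We determine the worst-case cost of restoring monotonicity when any continuous route to the perturbed cone may be taken and auxiliary nonzero linear criteria may be used on the way. Suppose that there are $L\ge3$ criteria in $n\ge2$ variables and that some direction improves all of them. The number of auxiliary criteria needed is $0$ for $n=2$, $1$ for $n=3$, $\Theta(\sqrt L)$ for $n=4$, and $\Theta(L)$ for $n\ge5$. Uniformly in both parameters it equals $L-\Theta(L\ln m/m)$, where $m=\min\{n,L\}$. The lower bounds hold for arbitrarily small perturbations, even if the intermediate cones are only required to lie between the original cone and the perturbed one.

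*AMS classification:* 15A23; 52B12; 90C29; 90C31

*Keywords:* Polyhedral cones; Multi-criteria optimization; Monotonicity; Nonnegative factorization

## 1. Notation

We write $[L]=\{1,\dots,L\}$. Criteria are row vectors, and $C$ is an $L\times n$ matrix with rows $c_1,\dots,c_L$. For a matrix $D$ with $n$ columns, put
$$K(D)=\{x\in\mathbb R^n: Dx\ge0\},\qquad K_1(D)=\{x\in\mathbb R^n: Dx>0\},$$
and let $\operatorname{conv}D$ be the convex hull of its rows. A matrix, square or not, is *stochastic* if it is nonnegative and its rows sum to one. The identity matrix is $I$. The constants implied by $\Theta$ and $\Omega$ are absolute.

## 2. Introduction

The feasible points of the problem $\max\{Cx:x\in X\}$ are compared by means of the ordering cone $K(C)$. To analyze and regularize this problem under uncertainty, Kozeratska, Forbes, Goebel and Kresta [6] study the criteria
$$C_\tau=(I-\tau M)C,\tag{1}$$
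where $M$ is a positive stochastic matrix. For $\tau<0$ we have $K(C)\subseteq K(C_\tau)$. The perturbation is *basic* if all rows of $M$ are equal. The *general* case goes back to Emelichev et al. [2].

For basic perturbations the cone grows monotonically as $\tau$ decreases from zero [6, Theorem 8]. A point that has ceased to be strictly efficient therefore never becomes so again. For general perturbations this principle fails [6, Example 3]. That example, however, rules out only one route to the perturbed cone.

**Example 1.** In the example of [6], $C=I$, $n=2$, and $C_{-2}$ has rows $(1.2,1.8)$ and $(1.8,1.2)$. The basic perturbation with all entries of $M$ equal to $1/2$ gives, at $\tau=-4$, the rows $(3,2)$ and $(2,3)$. These define the same cone, which can thus be reached monotonically after all.

This leads to three questions:

- can the cone of a general perturbation always be reached monotonically along some route;
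- if not, how many auxiliary criteria must be carried on the way;
- how does this number depend on the number of decision variables.

Theorem 1 answers them, up to constant factors, under the assumption $K_1(C)\ne\emptyset$. In the worst case three variables require one auxiliary criterion, four require $\Theta(\sqrt L)$, and five already require $\Theta(L)$.

In the dual space the task is to deform a polytope into a smaller one while keeping the number of vertices low. Polytopes nested between two given ones correspond to nonnegative matrix factorizations [4]. Mond, Smith and van Straten [12] studied the space of nested simplices, which can be disconnected, and Krone and Kubjas [7] studied rigidity of the corresponding factorizations. Here we ask how many extra vertices are needed to connect the outer polytope to the inner one.

The case $C=I$ is closely related to the embedding problem for time-inhomogeneous Markov chains, where Goodman [5] found a determinantal obstruction. The closest quantitative result known to us is due to Owen, Kolchinsky and Wolpert [14]. They proved that $L-1$ hidden states suffice to implement any $L\times L$ stochastic matrix, and that deterministic maps need zero or one (see also [16]). The case $n=L$ of our argument shows that the worst case is $L-\Theta(\ln L)$.

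Section 3 gives the definitions and the main theorem. Section 4 proves the upper bounds and Section 5 the lower bounds. Standard results used in the proofs are stated in Appendix A.

## 3. Preliminaries

Throughout, $L\ge3$, $n\ge2$ and $K_1(C)\neq\emptyset$. If the last condition fails, every feasible point is weakly efficient [6, Proposition 1]. Let $C'$ be a matrix with $L$ nonzero rows such that $K(C)\subseteq K(C')$. An example is $C'=C_\tau$ with $\tau<0$.

**Definition 1.** A *bridge of width $N$* from $C$ to $C'$ is a continuous family $D(s)$, $0\le s\le1$, of $N\times n$ matrices without zero rows such that
$$K(C)=K(D(0))\subseteq K(D(s))\subseteq K(D(1))=K(C')\quad\text{for all }s.$$
It is *monotone* if $K(D(s))\subseteq K(D(s'))$ whenever $s\le s'$.

Repeating a row increases the width by one. For a basic perturbation, $D(s)=C_{s\tau}$ is a monotone bridge of width $L$.

**Remark 1.** A point $x\in X$ is strictly efficient for $D$ if $(x+K(D))\cap X=\{x\}$. Hence $K(D)\subseteq K(D')$ holds exactly when, for every $X$, strict efficiency for $D'$ implies strict efficiency for $D$. Two-point sets $X$ prove the converse direction. So the monotone bridges are exactly those along which the strictly efficient set shrinks for every feasible set.

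**Definition 2.** Let $\kappa(L,n)$ be the least $k\ge0$ such that a monotone bridge of width $L+k$ from $C$ to $C_\tau$ exists for every $C\in\mathbb R^{L\times n}$ with $K_1(C)\ne\emptyset$, every positive stochastic $M$ and every $\tau<0$.

**Theorem 1.** *Let $L\ge3$, $n\ge2$ and $m=\min\{n,L\}$. Then*

(i) $\kappa(L,2)=0$ *and* $\kappa(L,3)=1$;

(ii) $\kappa(L,4)=\Theta(\sqrt L)$;

(iii) $\kappa(L,n)=\Theta(L)$ *for* $n\ge5$;

(iv) $\displaystyle \frac{L\ln m}{8m}\le L-\kappa(L,n)\le 2\cdot10^7\,\frac{L\ln m}{m}$.

The upper bounds on $\kappa$ will be proved for every $C'$ as above. The lower bounds will be proved in the following stronger form.

**Definition 3.** The width $N$ is *obstructed* for $(L,n)$ if some $C\in\mathbb R^{L\times n}$ with $K_1(C)\neq\emptyset$ has the following property. For every $\tau<0$ there is a nonempty relatively open set of positive stochastic matrices $M$ for which no bridge of width $N$, monotone or not, leads from $C$ to $C_\tau$.

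If $N\ge L$ is obstructed, then $\kappa(L,n)>N-L$.

We now pass from cones to polytopes. Fix $x_0\in K_1(C)$. By Farkas' lemma, each row $d$ of $C'$ or of a bridge is a nonzero nonnegative combination of the $c_i$, so $dx_0>0$. We may therefore scale all rows, including those of $C$, to satisfy $dx_0=1$. For matrices scaled in this way,
$$K(D)\subseteq K(D')\iff \operatorname{conv}D\supseteq\operatorname{conv}D',$$
and these polytopes have dimension at most $n-1$. Denote the scaled rows of $C'$ by $q_1,\dots,q_L$.

Consider three operations on a list of points: *add* a point of the convex hull of the list; *discard* a point; *replace* a point by a point of the convex hull of the list.

**Proposition 1.** *Suppose that these operations lead from the list $c_1,\dots,c_L$ to the list $q_1,\dots,q_L$, and that the list never has more than $N$ members. Then there is a monotone bridge of width $N$.*

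**Proof.** Store the list in the rows of an $N\times n$ matrix whose spare rows are initially copies of $c_1$. Discarding a point only declares its row spare. Adding or replacing overwrites one row by a point of the convex hull of all rows. At the end, overwrite the spare rows by $q_1$.

When a row $d$ is overwritten by $z$, the point $z$ lies on a segment from $d$ to a point in the convex hull of the other rows. Sliding $d$ to $z$ therefore shrinks the convex hull monotonically. These slides, performed in succession, form the bridge. □

## 4. Construction of monotone bridges

We show that a monotone bridge from $C$ to $C'$ exists with at most the following number of auxiliary criteria:

1. none if $n=2$, and one if $n=3$;
2. $1+16\sqrt L$ if $n=4$;
3. $L-L\ln n/(8n)$ if $n\le L/4$;
4. $L-\lfloor\log_2L\rfloor$ in all cases.

Most of these bounds come from choosing the order in which the original criteria are dropped. Take nonempty sets $F_2,\dots,F_L\subseteq[L]$ with
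$$q_j\in\operatorname{conv}\bigl(\{q_1\}\cup\{c_i:i\in F_j\}\bigr),\tag{2}$$
and put
$$\delta(S)=|S|-\#\{j:F_j\subseteq S\},\qquad S\subseteq[L].\tag{3}$$
Note that $\delta([L])=1$.

**Lemma 1.** *If $[L]$ can be ordered so that $\delta(S)\le k$ for every initial segment $S$, where $k$ is an integer, then there is a monotone bridge of width $L+k$.*

**Proof.** To an initial segment $S$ assign the list consisting of $q_1$, the $c_i$ with $i\in S$, and the $q_j$ with $F_j\not\subseteq S$. It has $L+\delta(S)$ members. We reach the list for $S=[L]$ by adding $q_1$.

Let $i$ be the last element of $S$. To pass to $S\setminus\{i\}$, introduce the points $q_j$ with $i\in F_j\subseteq S$ one at a time, the last of them in place of $c_i$. This is allowed by (2). If there is no such point, discard $c_i$. The length of the list stays at most $L+k$, and the list for $S=\emptyset$ is $q_1,\dots,q_L$. Apply Proposition 1. □

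### 4.1. Few variables

Unless $\operatorname{conv}C$ is a single point, a trivial case, each $q_j$ lies on a segment from $q_1$ to a point of the relative boundary of $\operatorname{conv}C$. We may therefore take $F_j$ to be the vertex set of a simplex in a fixed triangulation of this boundary without new vertices.

**Theorem 2.** *There is a monotone bridge of width $L$ if $n=2$, and of width $L+1$ if $n=3$.*

**Proof.** For $n=2$ the two polytopes are nested segments, possibly degenerate. Keep only the ends of the outer one, replace them in turn by the corresponding ends of the inner one, and add the remaining $q_j$.

For $n=3$ we have $|F_j|\le2$. The sets $F_j$ are thus the edges of a multigraph on $[L]$, with loops allowed. The function $\delta$ is additive over components. It equals $1$ on a tree component, is at most $0$ on any other component, and is at most $1$ on any connected set.

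List the components one after another, with the trees last. Order each component so that its initial segments are connected. An initial segment ending in a component that is not a tree has $\delta\le1$. One ending in a tree has $\delta\le\delta([L])=1$. Apply Lemma 1. □

For $n=4$ we use planar separators recursively, as Lipton and Tarjan did for pebbling [9].

**Theorem 3.** *If $n=4$, there is a monotone bridge of width at most $L+1+16\sqrt L$.*

**Proof.** The sets $F_j$ are cliques of a planar graph on $[L]$, namely the graph of the triangulation together with isolated nodes. By Lemma 1 it suffices to prove the following claim.

*Take a planar graph with node set $V$, $|V|=v$, and any finite family of nonempty cliques, repetitions allowed. Define $\delta$ as in (3). Then $V$ has an order whose initial segments satisfy*
$$\delta(S)\le\max\{0,\delta(V)\}+16\sqrt v .$$

We use induction on $v$, the case $v=0$ being trivial. Take a partition $V=T\cup V_1\cup V_2$ as in Theorem A.1. No clique meets both $V_1$ and $V_2$. Define $\delta_i$ on subsets of $V_i$ by means of the nonempty intersections of the cliques with $V_i$. Then
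$$\delta(T\cup S_1\cup S_2)=\delta(T)+\delta_1(S_1)+\delta_2(S_2)\qquad(S_i\subseteq V_i).$$
Put $a_i=\delta_i(V_i)$ and assume $a_1\le a_2$, so that $a_1\le\max\{0,a_1+a_2\}$. List $T$ first, then $V_1$, then $V_2$, using the inductive orders on $V_1$ and $V_2$.

Initial segments inside $T$ have $\delta\le\sqrt{8v}$. All others satisfy
$$\begin{aligned}\delta(S)&\le\delta(T)+\max\{0,a_1,a_1+a_2\}+16\sqrt{2v/3}\\&=\max\{\delta(T),\delta(V)\}+16\sqrt{2v/3}.\end{aligned}$$
Since $\delta(T)\le\sqrt{8v}$ and $\sqrt8+16\sqrt{2/3}<16$, the claim follows. □

### 4.2. Many variables

A greedy order gives the next bound.

**Theorem 4.** *If $n\le L/4$, there is a monotone bridge of width at most $2L-L\ln n/(8n)$.*

**Proof.** By Carathéodory's theorem we may take $|F_j|\le n$. Build the order from its end: starting from $S=[L]$, always remove an element lying in the fewest sets $F_j\subseteq S$. Let $v_u$ be the number of sets contained in $S$ after $u$ removals. Then $v_0=L-1$ and $\delta(S)=L-u-v_u$. For $u\le L/2$,
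$$v_{u+1}\ge v_u\Bigl(1-\frac n{L-u}\Bigr)\ge v_u\Bigl(1-\frac{2n}L\Bigr)\ge v_ue^{-4n/L}.$$
Put $u_0=L\ln n/(8n)\le L/2$. For $u\le u_0$ we obtain $v_u\ge(L-1)/\sqrt n\ge u_0$. Thus $u+v_u\ge u_0$ for every $u$, and Lemma 1 applies. □

The last construction uses intermediate criteria that belong to neither $C$ nor $C'$.

**Theorem 5.** *For every $n$ there is a monotone bridge of width $2L-\lfloor\log_2L\rfloor$.*

**Proof.** Let $h=\lfloor\log_2L\rfloor$. First add $q_{h+1},\dots,q_L$, so that the list has $2L-h$ members. Call the other members *working points* and denote them by $g_r$. We maintain representations $q_j=\sum_r u_{jr}g_r$ with $u_{jr}\ge0$ for $j\le h$. Put $T_r=\{j\le h:u_{jr}>0\}$.

If $T_r=\emptyset$, discard $g_r$. If $\emptyset\neq T_r\subseteq T_s$ with $r\ne s$, put $\lambda=\min_{j\in T_r}u_{js}/u_{jr}$ and make the simultaneous replacements
$$g_r\leftarrow\frac{g_r+\lambda g_s}{1+\lambda},\qquad u_{jr}\leftarrow(1+\lambda)u_{jr},\qquad u_{js}\leftarrow u_{js}-\lambda u_{jr}.$$
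The representations remain valid, $T_s$ shrinks, and the other sets are unchanged.

The process therefore stops, with no $T_r$ contained in another. At most one of $T$ and $T\cup\{1\}$ then occurs for each $T\subseteq\{2,\dots,h\}$. So at most $2^{h-1}\le L-h$ working points remain. There is now room to add $q_1,\dots,q_h$, after which we discard the working points. □

## 5. Obstructions

In this section the first column of $C$ consists of ones, so its rows are already scaled. We first show that a bridge forces a special decomposition of a stochastic matrix. We then construct matrices that have no such decomposition.

### 5.1. A necessary condition for a bridge

A *pattern* is a family $F_1,\dots,F_L\subseteq[L]$ with $j\in F_j$ for all $j$. For an integer $w\ge1$, it is *$w$-thin* if no $w+1$ of its members have $w+1$ common elements.

A *generic matrix* of the pattern is a stochastic matrix $P$ whose row $j$ has support $F_j$, and for which the nonzero entries of $\Delta P$ are algebraically independent over $\mathbb Q$ for some positive diagonal matrix $\Delta$. Generic matrices exist arbitrarily close to $I$. They are nonsingular, since $\det\Delta P$ is a nonzero integer polynomial in those entries.

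**Definition 4.** The matrix $P$ is *$(N,w)$-splittable* if, for every $a\in\{0,\dots,N\}$, it is a sum of $N$ nonnegative matrices of rank at most one, of which $a$ have at most $w$ nonzero columns each and the other $N-a$ have at most $w$ nonzero rows each.

A factorization $P=UV$, with $U\in\mathbb R^{L\times N}$ and $V\in\mathbb R^{N\times L}$ nonnegative, has $N$ *terms*: the products of a column of $U$ with the corresponding row of $V$. Call a term *wide* if it has more than $w$ nonzero columns, and *tall* if it has more than $w$ nonzero rows.

**Lemma 2.** *Let $P$ be a generic matrix of a $w$-thin pattern. Suppose that a connected set $\Phi$ of such factorizations contains one without wide terms and one without tall terms. Then $P$ is $(N,w)$-splittable.*

**Proof.** The support of a term is a rectangle inside the support of $P$, so no term is both wide and tall. Consider the factorizations in $\Phi$ with at most $N-a$ wide terms, and those with at most $a$ tall terms. These two sets are nonempty and cover $\Phi$. They are closed in $\Phi$, because being wide and being tall are open conditions. Hence they meet. In a common element, choose $a$ terms that include all tall terms and no wide term. □

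Call $F\subseteq[L]$ *simplicial* for $C$ if the $c_i$, $i\in F$, are linearly independent and some $x$ satisfies $c_ix=0$ for $i\in F$ and $c_ix>0$ for $i\notin F$. If a row vector $y$ is supported in a simplicial set $F$, then
$$z\ge0,\quad zC=yC\quad\Longrightarrow\quad z=y.\tag{4}$$
Indeed, multiplication by $x$ shows that $z$ is supported in $F$, and linear independence gives $z=y$.

The following theorem is the source of all our lower bounds.

**Theorem 6** (Obstruction condition). *Let a $w$-thin pattern consist of sets that are simplicial for $C$. If no generic matrix of the pattern is $(N,w)$-splittable, then the width $N$ is obstructed.*

**Proof.** Fix $\tau<0$ and choose a generic matrix $P$ with all diagonal entries greater than $1/(1-\tau)$. Then $P=(I-\tau M_0)/(1-\tau)$ for a stochastic matrix $M_0$. Every neighborhood of $M_0$ among stochastic matrices contains a nonempty relatively open set of positive ones. It therefore suffices to exclude a sequence of stochastic matrices $M_\nu\to M_0$ with bridges $D_\nu$ of width $N$ from $C$ to $(I-\tau M_\nu)C$.

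Suppose that such a sequence exists, and scale the rows of the bridges. By Theorem A.4 we may assume that the sets $D_\nu([0,1])$ converge to a compact connected set $\Gamma$. We may also assume $D_\nu(0)\to D^0$ and $D_\nu(1)\to D^1$. By continuity of the convex hull,
$$\operatorname{conv}PC=\operatorname{conv}D^1\subseteq\operatorname{conv}D\subseteq\operatorname{conv}D^0=\operatorname{conv}C\qquad(D\in\Gamma).$$

Let $\Phi$ be the compact set of pairs of stochastic matrices $U\in\mathbb R^{L\times N}$, $V\in\mathbb R^{N\times L}$ with $VC\in\Gamma$ and $UVC=PC$. The fibre of the map $(U,V)\mapsto VC$ over $D\in\Gamma$ is
$$\{U\text{ stochastic}:UD=PC\}\times\{V\text{ stochastic}:VC=D\},$$
which is nonempty and convex. A partition of $\Phi$ into two nonempty closed sets would thus induce such a partition of $\Gamma$. Hence $\Phi$ is connected. By (4), $UV=P$ throughout $\Phi$.

Since $i\in F_i$, (4) shows that no $c_i$ is a convex combination of the other rows of $C$. So all $c_i$ occur as distinct rows of $D^0$. Up to a permutation of the $N$ indices, the fibre over $D^0$ contains a pair in which $U=(P\ \ 0)$ and the first $L$ rows of $V$ form $I$. This pair has no wide term.

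Similarly, suppose that $yPC$ equals row $j$ of $PC$ for a stochastic vector $y$. By (4), $yP$ is row $j$ of $P$, so $y$ is the $j$th unit vector. Thus all rows of $PC$ occur as distinct rows of $D^1$. Up to a permutation, the fibre over $D^1$ contains a pair with $U=(I\ \ 0)$. This pair has no tall term.

By Lemma 2, $P$ is $(N,w)$-splittable, a contradiction. □

For $w=1$ there is a combinatorial test. Put
$$\partial(S)=\#\{j\in S:F_j\not\subseteq S\}.$$

**Corollary 1.** *Let a $1$-thin pattern consist of sets that are simplicial for $C$. Let $a\in[L]$ and $k\ge1$ be integers such that $\partial(S)\ge k$ whenever $|S|=a$. Then the width $L+k-1$ is obstructed.*

**Proof.** Put $N=L+k-1$ and suppose that a generic matrix is $(N,1)$-splittable. Choose $S$ of size $a$ containing the columns of the $a$ one-column terms. Every row $j$ with $F_j\not\subseteq S$ needs a one-row term of its own. There are $L-a+\partial(S)$ such rows, because $j\in F_j$. Hence $N-a\ge L-a+k$, a contradiction. □

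Simplicial sets will mostly come from the moment curve, as in the theory of cyclic polytopes [17]:
$$c_i=(1,i,i^2,\dots,i^{n-1}).\tag{5}$$
Here a set $F$ with $|F|\le n$ is simplicial if some polynomial of degree less than $n$ vanishes on $F$ and is positive on $[L]\setminus F$. The polynomial $\prod_{i\in F}(\xi-i)^2$ shows that every set with $|F|\le(n-1)/2$ is simplicial.

### 5.2. Few variables

The next theorem matches the bounds of Section 4.1 and shows that they have no analogue in five variables.

**Theorem 7.** *For $n=3$ the width $L$ is obstructed. For sufficiently large $L$, a width $L+\Omega(\sqrt L)$ is obstructed for $n=4$, and a width $L+\Omega(L)$ is obstructed for $n=5$.*

**Proof.** For $n=3$, let $c_1,\dots,c_L$ be the vertices of a convex polygon in cyclic order, and let $F_j=\{j,j+1\}$ modulo $L$. Apply Corollary 1 with $a=k=1$. (For $L=3$ this is the pattern of the prime nonnegative matrices of Richman and Schneider [15].)

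For the other two cases we turn a graph into a pattern. Let $H$ be a simple graph with $g$ nodes and maximum degree at most four, where $12g\le L\le14g$. Assign to each node $x$ its own block $x_1,\dots,x_{12}$ of consecutive integers in $[L]$. Put $F_j=\{j\}$ for $j$ outside the blocks, and begin with $F_{x_i}=\{x_i,x_{i+1}\}$, subscripts modulo $12$.

At each node, label the incident edges by distinct numbers from $1$ to $4$. If the edge $xy$ has label $\alpha$ at $x$ and $\beta$ at $y$, enlarge two of the sets to
$$F_{x_{3\alpha-2}}=\{x_{3\alpha-2},x_{3\alpha-1},y_{3\beta}\},\qquad F_{y_{3\beta-2}}=\{y_{3\beta-2},y_{3\beta-1},x_{3\alpha}\}.\tag{6}$$
No pair of indices lies in two sets, so the pattern is $1$-thin.

Let $b(H)$ be the least number of nodes of $A$ with a neighbor outside $A$, over node sets $A$ with $g/3\le|A|\le2g/3$. We claim that
$$|S|=6g\quad\Longrightarrow\quad\partial(S)\ge\min\{g/6,\ b(H)\}.\tag{7}$$
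Call a block *mixed* if it meets both $S$ and its complement. Going around its cycle, we see that each mixed block contributes to $\partial(S)$. So we may assume that fewer than $g/6$ blocks are mixed.

Let $A$ consist of the nodes whose blocks meet $S$. At least $4g$ elements of $S$ lie in blocks, so $|A|\ge g/3$. Also $|A|\le g/2+g/6=2g/3$. If $x\in A$ has a neighbor $y\notin A$, then the block of $x$ contributes to $\partial(S)$: either it is mixed, or it lies in $S$ and (6) applies. This proves (7).

*Four variables.* Let $H$ be the $\ell\times\ell$ grid with $\ell=\lfloor\sqrt{L/12}\rfloor$. Then $b(H)\ge\ell/3$. Indeed, if fewer than $\ell/3$ grid rows meet both $A$ and its complement, then some row lies in $A$ and some row avoids $A$, so every column meets both.

Draw each block as a small $12$-gon numbered clockwise, and label the grid directions clockwise. The two triangles (6) can then be drawn side by side in the strip between the $12$-gons of $x$ and $y$. Place the remaining indices outside this drawing as isolated vertices, and add edges until the graph is a plane triangulation. The triangles (6) remain faces.

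By Theorem A.2 the triangulation is the boundary of a simplicial $3$-polytope. Prefix its vertices by a coordinate $1$ to obtain $C\in\mathbb R^{L\times4}$. Every $F_j$ is a vertex, an edge or a facet of this polytope, and so is simplicial. Apply (7) and Corollary 1.

*Five variables.* Let $H$ be the graph of Theorem A.3 with $g=\lfloor L/12\rfloor$. Then $b(H)\ge\eta g/12$. Use the rows (5) with $n=5$. Sets of size at most two are simplicial. Each set (6) has the form $\{i,i+1,l\}$, and the polynomial $(\xi-i)(\xi-i-1)(\xi-l)^2$ shows that it is simplicial too. Apply (7) and Corollary 1. □

### 5.3. Many variables

To match Section 4.2 we use a random pattern. Let $2\le n\le L$ and put
$$\rho=\frac n{10^4L},\qquad t=\Bigl\lceil\frac{128\ln n}{\rho}\Bigr\rceil,\qquad w=\lceil3\ln n\rceil.\tag{8}$$
For a $0$–$1$ matrix $B$ and a pair $\varphi=\{i,i'\}$ of distinct rows, write $B(\varphi,j)=B_{ij}B_{i'j}$. Define $B(i,\psi)$ in the same way for a pair $\psi$ of distinct columns.

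**Lemma 3.** *If $10t<L$, there is an $L\times L$ matrix $B$ of zeros and ones, with ones on the diagonal, that has the following properties.*

(a) *It has no $(w+1)\times(w+1)$ submatrix of ones.*

(b) *Every $t\times t$ submatrix contains at least $\rho t^2/2$ ones.*

(c) *For any disjoint pairs of rows $\varphi_1,\dots,\varphi_t$ and distinct columns $j_1,\dots,j_t$, we have $\sum_{\alpha,\beta}B(\varphi_\alpha,j_\beta)\le\rho t^2/8$. The same holds with rows and columns exchanged.*

(d) *At most $t$ rows are* heavy, *that is, contain more than $(n-1)/2$ ones.*

**Proof.** The assumption $10t<L$ implies $n>10^6$. Both $\ln(1/\rho)$ and $\ln n$ exceed $2$, and their sum is at least $\ln L$. So their product is at least $\ln L$, that is,
$$\rho^{\ln n}\le1/L.$$
Let the off-diagonal entries be independent and equal to one with probability $\rho$. We bound the probability that each property fails, using Theorem A.5.

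(a) Such a submatrix has at least $w(w+1)$ off-diagonal entries. The probability is at most $(L^2\rho^w)^{w+1}\le L^{-1}$.

(b) Since $\binom Lt\le(eL/t)^t\le n^t$, the probability is at most $n^{2t}e^{-\rho t^2/8}\le n^{-14t}$.

(c) Fix the pairs and the columns. The $t^2$ products are independent. At most $2t\le\rho t^2/16$ of them involve a diagonal entry, and each of the others has mean $\rho^2$. The probability that the others sum to at least $\rho t^2/16$ is at most
$$(16e\rho)^{\rho t^2/16}\le\rho^{\rho t^2/32}\le L^{-4t}.$$
Including the transposed case, there are at most $2L^{3t}$ choices. The total is at most $2L^{-t}$.

(d) A heavy row has at least $n/4$ off-diagonal ones, which has probability at most $(4e/10^4)^{n/4}\le e^{-n}$. By Markov's inequality, (d) fails with probability at most $Le^{-n}/t\le ne^{-n}$.

The four bounds sum to less than one. □

The proof of the next theorem borrows two devices. One is a count of transcendence degree, as used for polygons by Fiorini, Rothvoß and Tiwary [3]. The other is the peeling procedure for erasure codes [10].

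**Theorem 8.** *Let $2\le n\le L$ and $10t<L$, with $t$ and $w$ as in (8). There is a $w$-thin pattern with all $|F_j|\le(n-1)/2$, no generic matrix of which is $(2L-10t,w)$-splittable. Consequently, the width $2L-10t$ is obstructed.*

**Proof.** Take $B$ from Lemma 3. Let $F_j=\{j\}$ if row $j$ is heavy, and let $F_j$ be the support of row $j$ otherwise. By (a) this pattern is $w$-thin. Its sets are simplicial for the rows (5), so the last assertion will follow from Theorem 6.

Suppose that a generic matrix $P$ is $(2L-10t,w)$-splittable. Then $P$ is a sum of $L-5t$ *row terms*, each with at most $w$ nonzero rows, and $L-5t$ *column terms*, each with at most $w$ nonzero columns. Let $R_r\times J_r$ be the support of term $r$, with both sets empty for a zero term. The matrix $B$ equals one on this rectangle.

*Step 1: counting parameters.* Let $R$ be a set of rows none of which is heavy, and let $J$ be a set of columns. Then
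$$\sum_{i\in R,\,j\in J}B_{ij}\le\sum_r\bigl(|R_r\cap R|+|J_r\cap J|\bigr),\tag{9}$$
where $r$ runs over the terms whose supports meet $R\times J$. Indeed, the left side counts algebraically independent entries of $\Delta P$. After multiplication by $\Delta$, the restriction of term $r$ to $R\times J$ is a product of two vectors with $|R_r\cap R|$ and $|J_r\cap J|$ nonzero coordinates. The entries counted on the left lie in the field generated by all these coordinates.

*Step 2: peeling.* Let $Y$ be any set of at most $4t$ rows that contains the heavy rows. For $R=[L]\setminus Y$ we have
$$|R|-\#\{\text{row terms }r: R_r\cap R\ne\emptyset\}\ge t.\tag{10}$$
While some row term meets $R$ in exactly one row, delete that row from $R$. Each deletion preserves (10). Denote the final set by $R(Y)$. It has at least $t$ elements. It is met by at most $|R(Y)|$ row terms, and by each of them in at least two rows.

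Assign to these terms distinct elements $i\in R(Y)$. If $i$ is assigned to term $r$, choose a pair $\varphi_Y(i)\subseteq R_r\cap R(Y)$. For unassigned $i$, choose any pair $\varphi_Y(i)\subseteq R(Y)$.

The same construction with column terms gives, for each set $Z$ of at most $4t$ columns, a set $J(Z)\subseteq[L]\setminus Z$ with at least $t$ elements and pairs $\psi_Z(j)\subseteq J(Z)$ for $j\in J(Z)$. Fix all these choices.

Apply (9) to $R=R(Y)$ and $J=J(Z)$. The row term assigned to $i$ contributes at most $w+\sum_{j\in J}B(\varphi_Y(i),j)$, and column terms are bounded symmetrically. Therefore
$$\frac1{|R||J|}\sum_{i\in R,\,j\in J}\Bigl(B_{ij}-B(\varphi_Y(i),j)-B(i,\psi_Z(j))\Bigr)\le\frac w{|J|}+\frac w{|R|}\le\frac{2w}t.\tag{11}$$

*Step 3: sampling.* The pairs in (11) may overlap, whereas (c) requires disjoint pairs. We therefore sample one pair at a time and peel afresh after each choice.

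Let $Y_1$ be the set of heavy rows. For $\alpha=1,\dots,t$, choose $i_\alpha$ uniformly in $R(Y_\alpha)$, and put
$$\varphi_\alpha=\varphi_{Y_\alpha}(i_\alpha),\qquad Y_{\alpha+1}=Y_\alpha\cup\{i_\alpha\}\cup\varphi_\alpha .$$
By (d), $|Y_\alpha|\le4t$ throughout. The rows $i_\alpha$ are distinct and the pairs $\varphi_\alpha$ are disjoint. Independently, starting from $Z_1=\emptyset$, generate sets $Z_\beta$, distinct columns $j_\beta$ and disjoint pairs $\psi_\beta$ in the same way. Put
$$\Sigma=\sum_{\alpha,\beta=1}^t\Bigl(B_{i_\alpha j_\beta}-B(\varphi_\alpha,j_\beta)-B(i_\alpha,\psi_\beta)\Bigr).$$

Given $Y_\alpha$ and $Z_\beta$, the pair $(i_\alpha,j_\beta)$ is uniform on $R(Y_\alpha)\times J(Z_\beta)$. By (11), the expectation of $\Sigma$ is at most $2wt\le8t\ln n$. But (b) and (c) give $\Sigma\ge\rho t^2/4\ge32t\ln n$ for every outcome. This is a contradiction. □

We can now assemble the main result.

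**Proof of Theorem 1.** An obstructed width stays obstructed when $n$ increases. To see this, append zero columns to $C$; the rows of any bridge vanish in these columns. In particular, Theorem 7 gives $\kappa(L,n)\ge1$ for all $L,n\ge3$, which covers bounded $L$ in (ii) and (iii). Statements (i)–(iii) now follow from Theorems 2, 3, 5 and 7.

The left inequality in (iv) is Theorem 4 if $m\le L/4$. Otherwise $L\ln m/(8m)\le\frac12\ln L\le\lfloor\log_2L\rfloor$, and Theorem 5 applies.

For the right inequality, define $t$ by (8) with $m$ in place of $n$. Then $L-\kappa(L,n)\le10t$. This follows from Theorem 8 if $10t<L$, and is trivial otherwise. Finally, $10t\le2\cdot10^7L\ln m/m$. □

### 5.4. Application to Markov chains

Following [14,16], say that an $L\times L$ stochastic matrix is *implemented with $k$ hidden states* if it is the leading principal block of a limit of transition matrices of time-inhomogeneous continuous-time Markov chains, with finite rates, on $L+k$ states.

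**Corollary 2.** *The least number of hidden states sufficient for every $L\times L$ stochastic matrix is $L-\Theta(\ln L)$.*

**Proof.** Put $N=L+k$. Let $E$ be the $N\times L$ matrix consisting of $I$ followed by copies of its first row.

For the upper bound, let $P$ be stochastic and apply Theorem 5 with $C=I$, $C'=P$ and $k=L-\lfloor\log_2L\rfloor$. The overwritings in Proposition 1 turn $E$ into a matrix containing the rows of $P$. Since there is a spare row, further overwritings put these rows in the first $L$ positions, in order.

Each overwriting is left multiplication by a stochastic matrix $W$ that differs from $I$ in at most one row. Such a $W$ equals $\exp(\theta(W-I))$ for some $\theta\ge0$, or is the limit of these matrices as $\theta\to\infty$. The square matrix $(E\ \ 0)$ is also a product of such matrices. If $T$ is the product of the overwritings, then $T\,(E\ \ 0)$ is a limit of transition matrices with leading block $P$.

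For the lower bound, let $L$ be large, and let $P$ be a generic matrix from Theorem 8 with $n=L$. Suppose that $P$ is implemented with $k=L-10t$ hidden states by chains with transition matrices $T_\nu(s,s')$. Let $U_\nu(s)$ consist of the first $L$ rows of $T_\nu(0,s)$, and put $V_\nu(s)=T_\nu(s,1)E$. The product $U_\nu(s)V_\nu(s)$ is independent of $s$ and tends to $P$.

By Theorem A.4, a subsequence of the paths $(U_\nu,V_\nu)([0,1])$ converges to a connected set of factorizations of $P$. This set contains one with $U=(I\ \ 0)$, which has no tall term, and one with $V=E$, which has no wide term. Lemma 2 now contradicts Theorem 8. Since idle hidden states can always be added, more than $L-10t$ are needed, and here $t=\Theta(\ln L)$. □

## 6. Conclusions

When some direction improves all criteria, the monotonicity principle of [6] can be extended to general perturbations with $\tau<0$ by changing the route and carrying auxiliary criteria. We have found the worst-case number of these exactly for two and three variables, and up to constant factors in every higher dimension. As $n$ and $L$ grow, the number of criteria must almost be doubled, however small the perturbation is.

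These are worst-case results. The obstructing matrices $M$ lie near the boundary of the set of stochastic matrices, and the pattern in Theorem 8 is not explicit. We have not tried to optimize the constants in Theorem 1(iv).

## Appendix A

**Theorem A.1** [8]. *The nodes of a planar graph with $v$ nodes can be partitioned into sets $T,V_1,V_2$ so that $|T|\le\sqrt{8v}$, $|V_1|,|V_2|\le2v/3$, and no edge joins $V_1$ to $V_2$.*

**Theorem A.2** (Steinitz; see [17]). *Every simple plane triangulation with at least four vertices is combinatorially isomorphic to the boundary complex of a simplicial $3$-polytope.*

**Theorem A.3** [1]. *There is $\eta>0$ such that, for all large $g$, some $4$-regular simple graph on $g$ nodes has at least $\eta\min\{|A|,g-|A|\}$ edges leaving each node set $A$.*

**Theorem A.4** [13]. *Every sequence of nonempty compact connected subsets of a compact metric space has a subsequence converging in the Hausdorff metric to a compact connected set.*

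**Theorem A.5** [11]. *Let $\xi$ be a sum of independent $0$–$1$ random variables, and let $\mu>0$ be the mean of $\xi$. Then $\Pr(\xi\le\mu/2)\le e^{-\mu/8}$, and $\Pr(\xi\ge y)\le(e\mu/y)^y$ for $y\ge\mu$.*
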